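# Sharp Limits of Prediction under Covariance Concentration in Overparameterized Nonlinear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wakayama (2024) studies overparameterized regression with a Lipschitz link, replacing tail conditions on the covariates by the assumption that the sample covariance converges in operator norm at a rate $\rho_n$. The posterior contraction rates stated there are never faster than $\rho_n^{1/2}$ and require eigenvalue decay. We determine how far both restrictions can be relaxed. For the ReLU and softplus links, no procedure improves on $\rho_n^{1/2}$, even for covariance matrices under which linear regression has the parametric rate. Eigenvalue decay is unnecessary for consistency, and without it the optimal rate is $\rho_n^{1/3}$. More generally, if the trace is at most $\tau_n$, the squared minimax rate is $\rho_n+\min\{\rho_n^{2/3},(\tau_n/n)^{1/2}\}$, and a single posterior attains it. The upper bound rests on a dimension-free contraction inequality: on the Euclidean ball, the Rademacher complexity of squared Lipschitz functions of linear forms is at most a universal constant times that of the sample covariance. An example shows that the corresponding principle fails on the $\ell_1$ ball.

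## 1. Introduction

Prediction can be accurate when the parameters far outnumber the observations and no sparsity is present. In linear regression, this is explained by the spectrum of the covariance matrix $\Sigma$ [BLLT20]. The explanation usually assumes sub-Gaussian covariates, and it is natural to ask how much of that assumption is needed.

Wakayama and Imaizumi [WI23] proposed to assume only that the sample covariance $\hat\Sigma$ lies within $\rho_n$ of $\Sigma$ in operator norm. Wakayama [Wak24] carried this assumption over to generalized linear and single-neuron models with a Lipschitz link. Under further conditions on the eigenvalues, that paper states posterior contraction in prediction risk at rates $\varepsilon_n$ with $\varepsilon_n^2\gtrsim\rho_n$.

For a linear model, the assumption says precisely that empirical and population prediction errors are close. For a nonlinear model its role is unclear. The matrix $\hat\Sigma$ records only the squares of the linear predictors, whereas a link such as the ReLU depends on their signs. Moreover, the observations that make $\hat\Sigma$ accurate may lie where the link is flat.

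In this paper, we identify the best rates that the assumption permits in the single-neuron model. Our contributions are as follows.

- For the ReLU and softplus links, the restriction $\varepsilon_n^2\gtrsim\rho_n$ is necessary for every covariance matrix with two non-negligible eigenvalues and moderate trace (Theorem 1). This includes matrices for which the linear model has rate $n^{-1/2}$.
- We find the minimax rate for every bound on the trace, with no logarithmic gap (Theorems 2 and 3). In particular, covariance concentration alone gives consistency for every Lipschitz link, at the worst-case optimal rate $\rho_n^{1/3}$.
- Covariance concentration at rate $\rho_n$ implies uniform convergence of the squared nonlinear prediction error at the same rate (Theorem 4 and Corollary 1).
- The sparse analogue is false. Under entrywise covariance concentration, one prior can be consistent for the identity link and inconsistent for the ReLU (Theorem 5).

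### 1.1 Related work

The papers [WI23, Wak24] concern upper bounds. Minimax lower bounds for parameter estimation in generalized linear models appear in [LC20]. For linear least squares, the risk is governed by the lower tail of $\hat\Sigma$ [Mou22], so a constant-factor comparison with $\Sigma$ suffices. Theorem 1 shows that a flat part of the link destroys this robustness. The term $(\tau_n/n)^{1/2}$ in our rate is the familiar one given by the entropy of an ellipsoid; see [YB99] for the general theory. Our testing arguments are standard [GGV00, Tsy09].

Several methods give uniform convergence for squares of Lipschitz functions. The classical contraction principle [LT91] loses the supremum of the functions, and its refinement for smooth losses [SST10] needs boundedness and loses logarithms. Chaining bounds for quadratic processes use tail assumptions [Men10]. The nonlinear subspace embedding of [GTX+24] concerns leverage score sampling and needs $d\log^3d$ samples in dimension $d$, against $d\log d$ in the linear case.

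The closest result we know is due to Bartl and Mendelson [BM22, Theorem 1.3]. For isotropic covariates with bounded $L_q$ marginals, $q>4$, and $n\gtrsim p$, they bound the max-sliced Wasserstein distance between the empirical and true laws by a multiple of $\|\hat\Sigma-\Sigma\|_{\rm op}^{1/2}+(p/n)^{1/4}$. This controls all Lipschitz links simultaneously. For a given link, Corollary 1 improves the error from $\rho_n^{1/2}$ to $\rho_n$ and needs no isotropy, no higher moments and no restriction on $p$.

One step of our proof, Lemma 2, is a martingale variant of Talagrand's ellipsoid theorem [Tal14, vH18] in which the norm changes with the scale. It borrows the energy increment argument used for regularity lemmas [LS07].

### 1.2 Organization

Section 2 describes the model and the prior. Section 3 gives the lower bounds and the matching upper bound. Section 4 treats the sparse case, and Section 5 discusses limitations. All proofs are in the Appendix.

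### 1.3 Notation

The closed Euclidean unit ball of $\mathbb R^p$ is $B$. The letters $c,C$ denote positive universal constants that may change between occurrences. The vector $\eta=(\eta_1,\dots,\eta_n)$ consists of independent uniform signs. Products, squares, absolute values and inequalities of vectors in $\mathbb R^n$ are coordinatewise. We write $P_nF=n^{-1}\sum_iF(X_i)$.

## 2. Single-Neuron Regression Model

### 2.1 Setting

The data $\mathcal D$ consist of $n\ge3$ independent copies of $(X,Y)$, where
$$
Y=f_{\beta^*}(X)+\xi,\qquad f_\beta(x)=g(x^\top\beta),\qquad \beta^*\in B.
$$
The link $g$ is known and 1-Lipschitz, and $\xi\sim N(0,1)$ is independent of $X$. This model belongs to both families considered in [Wak24].

The covariate $X\in\mathbb R^p$ is centered, with covariance $\Sigma$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, where $\lambda_j=0$ for $j>p$. Both $p$ and the law $P_X$ may depend on $n$. The population and empirical prediction errors are defined by
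$$
d(\beta,\beta')^2=\mathbb E\{f_\beta(X)-f_{\beta'}(X)\}^2,\qquad d_n(\beta,\beta')^2=P_n(f_\beta-f_{\beta'})^2 .
$$
For lower bounds we use
$$
\mathcal R_n(P_X,\varepsilon)=\inf_{\hat f}\sup_{\beta^*\in B}\mathbb P\big(\|\hat f-f_{\beta^*}\|_{L_2(P_X)}\ge\varepsilon\big).
$$
The infimum is over all randomized estimators, which may know $P_X$. A posterior draw is such an estimator, so the lower bounds apply to every prior, including data-dependent ones.

### 2.2 Method

Let $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$ have eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and orthonormal eigenvectors $\hat v_j$. As in [WI23], the prior is supported on leading empirical eigenvectors and has a random rank. We replace the Gaussian density used there by a flat one.

**Definition 1 (Flat spectral prior).** Draw $k\in\{1,\dots,p\}$ with probability proportional to $2^{-k}$. Then draw $\beta$ uniformly from $2B\cap\operatorname{span}(\hat v_1,\dots,\hat v_k)$.

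We denote this prior by $\Pi$ and its posterior under the Gaussian likelihood by $\Pi(\cdot\mid\mathcal D)$. The prior does not involve the responses, and we do not split the sample.

## 3. Main Results

### 3.1 Assumptions

**Assumption 1.** We have $\|\Sigma\|_{\rm op}=1$ and
$$
\mathbb P\big(\|\hat\Sigma-\Sigma\|_{\rm op}>\rho_n\big)\le\ell_n,
$$
where $n^{-1/2}\le\rho_n\le1$ and $\rho_n,\ell_n\to0$.

This is a normalized form of Assumption 1 in [Wak24]. That paper computes $\hat\Sigma$ from half of the sample and subtracts the sample mean. Centering changes $\hat\Sigma$ by $O_P(\operatorname{tr}\Sigma/n)$, which is $o_P(\rho_n)$ in both of our lower-bound constructions. They therefore work under either convention.

The next assumption is used only for the lower bounds.

**Assumption 2.** Either $g(t)=\max(t,0)$ and $\sqrt n\rho_n\to\infty$, or $g(t)=\log(1+e^t)$ and $\sqrt n\rho_n/\log n\to\infty$.

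### 3.2 Lower Bounds

**Theorem 1.** *Let $\rho_n\to0$ and let Assumption 2 hold. Let $\Sigma=\Sigma_n$ be any covariance matrices with $\lambda_1=1$, $\liminf\lambda_2>0$ and $\operatorname{tr}\Sigma=o(n\rho_n^2)$. There are centered laws $P_X$ with covariance $\Sigma$, satisfying Assumption 1, such that for all large $n$,*
$$
\mathcal R_n\big(P_X,\sqrt{\lambda_2\rho_n}/12\big)\ge1/3 .
$$

Thus no amount of eigenvalue decay after $\lambda_2$ removes the condition $\rho_n\lesssim\varepsilon_n^2$. The theorem covers the softplus link and, after normalization, the exponentially decaying spectrum used in the simulations of [Wak24].

**Example 1.** Let $\Sigma=\operatorname{diag}(1,1,0,\dots,0)$. Under Assumption 1, $\hat\Sigma\succeq\Sigma/2$ with probability tending to one. For the identity link, least squares then has error $O_P(n^{-1/2})$, however slowly $\rho_n$ decays. For softplus, which is smooth and strictly increasing, the error can be of order $\rho_n^{1/2}$.

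The proof exhibits two asymptotically indistinguishable parameters at distance $1/2$ in the norm $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$. The argument in the appendix of [Wak24] passes through contraction in this norm, so it cannot cover this example. None of our proofs relies on that argument.

A larger trace makes the problem harder, up to a point.

**Theorem 2.** *Let $\rho_n\to0$, $\tau_n\ge2$ and $p\ge n$, and let Assumption 2 hold. Define*
$$
\bar\varepsilon_n^{\,2}=\rho_n+\min\big\{\rho_n^{2/3},\sqrt{\tau_n/n}\big\}.
$$
*There are centered laws $P_X$ satisfying Assumption 1 and $\operatorname{tr}\Sigma\le\tau_n$ such that $\mathcal R_n(P_X,c\bar\varepsilon_n)\ge1/3$ for all large $n$.*

### 3.3 Posterior Contraction

Both lower bounds are attained without knowledge of $\rho_n$ or $\Sigma$.

**Theorem 3.** *Let $g$ be any 1-Lipschitz link, let Assumption 1 hold, and put*
$$
\varepsilon_n^2=\rho_n+\min\Big\{\rho_n^{2/3},\ \sqrt{\frac{\operatorname{tr}\Sigma}{n}},\ \min_{k\ge1}\Big(\lambda_{k+1}+\frac{k\log n}{n}\Big)\Big\}.
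$$
*For the prior of Definition 1, every $\beta^*\in B$ and every $M>0$,*
$$
\mathbb E\,\Pi\big(d(\beta,\beta^*)>M\varepsilon_n\mid\mathcal D\big)\le C(\ell_n+M^{-2}).
$$

The last entry of the minimum is of order at most the square of any rate admitted by Assumption 2 of [Wak24]. The second entry shows that Theorem 1 is sharp for each of its covariance matrices. Together, Theorems 2 and 3 give the following minimax rates for the ReLU and softplus links.

| Trace bound | Minimax rate |
|---|---|
| $\tau_n\le n\rho_n^2$ | $\rho_n^{1/2}$ |
| $n\rho_n^2\le\tau_n\le n\rho_n^{4/3}$ | $(\tau_n/n)^{1/4}$ |
| $\tau_n\ge n\rho_n^{4/3}$, or no bound | $\rho_n^{1/3}$ |

### 3.4 From Empirical to Population Error

The likelihood controls only $d_n$. The main difficulty in Theorem 3 is to pass from $d_n$ to $d$ for an unbounded link with no tail assumption. The following inequality does this.

**Theorem 4.** *Let $x_1,\dots,x_n\in\mathbb R^p$, and let $\phi_1,\dots,\phi_n$ be 1-Lipschitz functions vanishing at zero. Then*
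$$
\mathbb E\sup_{v\in B}\Big|\sum_{i=1}^n\eta_i\,\phi_i(x_i^\top v)^2\Big|\le C\,\mathbb E\Big\|\sum_{i=1}^n\eta_i\,x_ix_i^\top\Big\|_{\rm op}.
$$

The two expectations coincide when each $\phi_i$ is the identity. The classical contraction principle does not give the theorem, since $\phi_i(t)^2$ need not be a function of $t^2$.

**Corollary 1.** *Under Assumption 1, for every 1-Lipschitz $g$, every $\beta^*\in B$ and every $u>0$,*
$$
\mathbb P\Big(\sup_{\beta\in2B}\big|d_n(\beta,\beta^*)^2-d(\beta,\beta^*)^2\big|>u\rho_n\Big)\le C(\ell_n+u^{-1}).
$$

The corollary does not involve the responses. In any generalized linear model with a Lipschitz link, it turns an in-sample rate $r_n$ for an estimator or posterior supported on $2B$ into the prediction rate $r_n+\rho_n^{1/2}$.

## 4. Failure of the Extension to the Sparse Case

When the parameter lies in the $\ell_1$ ball, the counterpart of Assumption 1 is entrywise concentration, because
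$$
\sup_{\|v\|_1\le1}|v^\top(\hat\Sigma-\Sigma)v|\le\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|.
$$
This controls linear prediction errors, but it does not control nonlinear ones.

**Theorem 5.** *Along a sequence $n\to\infty$, there are centered covariates with unit variances, $p/n\to\infty$, $\log p=o(n)$ and $\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|\to0$ in probability, with the following property. Let $\beta^*=0$, and let the prior be uniform on $\{0,e_1,\dots,e_p\}$. Then, in probability:*

1. *for the identity link, the posterior mass of $\{0\}$ tends to one;*
2. *for the ReLU link, the posterior mass of $\{\beta:d(\beta,0)^2=1/2\}$ tends to one.*

*For the ReLU link, with probability tending to one, some $e_j$ has $d_n(e_j,0)=0$ and $d(e_j,0)^2=1/2$.*

Corollary 1 therefore depends on the geometry of the non-sparse parameter set. Convexity and symmetry alone are not enough.

## 5. Discussion

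Operator-norm concentration of the sample covariance suffices for consistent prediction with every Lipschitz neuron. The eigenvalue conditions of [Wak24] can be dropped, at the exact price of moving from $\rho_n^{1/2}$ to $\rho_n^{1/3}$. The barrier $\rho_n^{1/2}$ cannot be removed by any choice of prior.

The results have several limitations. The least favorable laws depend on $n$, and the law in Theorem 1 has a rare large value, so faster rates remain possible for Gaussian covariates. The lower bounds exclude the narrow range of $\rho_n$ near $n^{-1/2}$ left out by Assumption 2. Theorem 3 concerns the prior of Definition 1 and Gaussian noise of known variance, and we make no claim about computational cost.

## Appendix A. Proof of the Main Results

### A.1 Cited results

For $q\ge1$ and $a\in\mathbb R^n$, define
$$
K_q(a)=\min_{a=a'+a''}\big(\|a'\|_1+\sqrt q\|a''\|_2\big)=\max\Big\{\sum_iy_i|a_i|:\ 0\le y_i\le1,\ \|y\|_2\le\sqrt q\Big\}.
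$$
The two expressions agree by duality. The norm $K_q$ is monotone in $|a|$, and $K_{2q}\le\sqrt2K_q$. We use the following results.

**(T1)** [LT91, Theorem 4.12]. For bounded $S\subset\mathbb R^n$ and 1-Lipschitz $\psi_i$ with $\psi_i(0)=0$, we have $\mathbb E\sup_{s\in S}|\sum_i\eta_i\psi_i(s_i)|\le2\,\mathbb E\sup_{s\in S}|\langle\eta,s\rangle|$.

**(T2)** [LO94]. In any normed space, $\mathbb E\|\sum_i\eta_iy_i\|^2\le2(\mathbb E\|\sum_i\eta_iy_i\|)^2$.

**(T3)** Talagrand's inequality [Led01, Corollary 4.10]. If $F$ is convex and $W$-Lipschitz in the Euclidean norm, then $\mathbb P(|F(\eta)-\operatorname{med}F|>uW)\le4e^{-u^2/16}$.

**(T4)** Sudakov minoration for random signs [Tal93, Hit93]; see [Lat14, Example 1.4]. For $q\ge1$, every bounded $S\subset\mathbb R^n$ can be partitioned into at most $e^q$ sets of $K_q$-diameter at most $C\,\mathbb E\sup_{s\in S}|\langle\eta,s\rangle|$.

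**(T5)** [MS93]. The partial sums of i.i.d. random vectors in a Banach space satisfy $\mathbb P(\|S_j\|>t)\le3\,\mathbb P(\|S_n\|>t/10)$ for $j\le n$.

**(T6)** [KL17]. Let $G_1,\dots,G_N$ be i.i.d. $N(0,\Gamma)$ with $\|\Gamma\|_{\rm op}\le1$, and let $t\ge1$. With probability at least $1-e^{-t}$,
$$
\Big\|\sum_iG_iG_i^\top-N\Gamma\Big\|_{\rm op}\le C\big(\sqrt{N(\operatorname{tr}\Gamma+t)}+\operatorname{tr}\Gamma+t\big).
$$

Below we write $\rho=\rho_n$ and $\ell=\ell_n$. Both links in Assumption 2 satisfy
$$
g(t)-g(-t)=t. \tag{1}
$$

### A.2 Proof of Theorem 1

We may take $\Sigma$ diagonal. Put $\delta=\rho/2$. Let $m=2$ for the ReLU and $m=3\lambda_2^{-1/2}\log n$ for softplus. Define $(Z_1,Z_2)$ to equal

- $(m,0)$ with probability $1/(2m^2)$;
- each of $(-m,\pm m\sqrt{2(1-\delta)})$ with probability $1/(4m^2)$;
- each of the *rare values* $(0,\pm n\sqrt\delta)$ with probability $1/(2n^2)$;
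- $(0,0)$ otherwise.

This vector is centered with identity covariance. Let $Z_3,\dots,Z_p$ be independent standard Gaussians, independent of $(Z_1,Z_2)$, and set $X=\Sigma^{1/2}Z$.

*Verification of Assumption 1.* Replace the rare values by $(0,0)$. This changes the sample with probability at most $1/n$, and changes the covariance by at most $\delta$.

For the modified vector, split the error of the sample covariance into blocks. The leading $2\times2$ block has expected squared Frobenius norm at most $9m^2/n$. For the off-diagonal block, the corresponding bound is $2\operatorname{tr}\Sigma/n$. The Gaussian block is $o_P(\rho)$ by (T6) with $t=\sqrt n\rho$. Hence $\|\hat\Sigma-\Sigma\|_{\rm op}\le\rho/2+o_P(\rho)$.

*Two indistinguishable parameters.* Let $\beta_\pm=(3\sqrt{\lambda_2}/4,\pm1/4,0,\dots,0)\in B$, so that
$$
X^\top\beta_\pm=\sqrt{\lambda_2}\,(3Z_1\pm Z_2)/4 .
$$
The two regression functions agree when $Z_2=0$. When $Z_1=-m$, both linear predictors are at most $-\sqrt{\lambda_2}\,m/3$, so both regression functions lie in $[0,1/n]$.

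Given a sample without rare values, the two mean vectors of the responses are therefore within Euclidean distance $n^{-1/2}$. The total variation distance between the two laws of $\mathcal D$ is at most $n^{-1}+n^{-1/2}$.

By (1), the rare values alone give $d(\beta_+,\beta_-)^2\ge\lambda_2\delta/16=\lambda_2\rho/32$. Thus $d(\beta_+,\beta_-)/2>\sqrt{\lambda_2\rho}/12$. Le Cam's two-point bound now gives $\mathcal R_n\ge1/2-o(1)$ at this radius. ∎

### A.3 Proof of Theorem 2

Put $\mu=\min\{\rho^{2/3},\sqrt{\tau_n/n}\}$. Theorem 1, with the matrix of Example 1, gives a lower bound of order $\sqrt\rho$. It suffices to construct a second law giving order $\sqrt\mu$, and to choose the harder law for each $n$.

Let $k=\lfloor c_1n\mu\rfloor$ and $s^2=k/(64n)$, where $c_1\in(0,1)$ is a small universal constant. Note that $k\to\infty$. Let $X$ equal each of $\pm\sqrt2e_1$ with probability $1/4$. With probability $1/2$, let $X=(0,sG,0,\dots,0)$, where $G\sim N(0,I_k)$. Then $\|\Sigma\|_{\rm op}=1$ and
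$$
\operatorname{tr}\Sigma=1+k^2/(128n)\le\tau_n .
$$

The matrix $\hat\Sigma$ is block diagonal, and the number of Gaussian observations is $n/2+O_P(\sqrt n)$. Condition on that number and apply (T6) with $t=k$. With probability tending to one,
$$
\|\hat\Sigma-\Sigma\|_{\rm op}\le Cs^2\sqrt{k/n}+\rho/4\le Cc_1^{3/2}\rho+\rho/4\le\rho/2 .
$$
So Assumption 1 holds.

By the Gilbert–Varshamov bound, there is a set $\Theta\subset\{\pm k^{-1/2}\}^k$ of at least $e^{k/8}$ points with mutual distances at least one. Regard them as parameters supported on the Gaussian coordinates. The Kullback–Leibler divergence between any two of the resulting laws of $\mathcal D$ is $nd^2/2\le ns^2=k/64$.

By (1), the function $g(t)-t/2$ is even, so $\mathbb E[g(sG^\top\theta)G]=s\theta/2$. For distinct $\theta,\theta'\in\Theta$, Bessel's inequality gives
$$
d(\theta,\theta')^2\ge\tfrac12\cdot\tfrac{s^2}4\|\theta-\theta'\|_2^2\ge s^2/8\ge c\mu .
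$$
By Fano's inequality, every test among $\Theta$ errs with probability at least $1-(k/64+\log2)/(k/8)$. This exceeds $1/3$ for large $n$. ∎

### A.4 Proof of Theorem 4

Write $Tv=(x_i^\top v)_{i\le n}$. Since $|(\phi_i^2)'(t)|\le2|t|$ almost everywhere, $\phi_i(t)^2$ is a 1-Lipschitz function of $t|t|$. By (T1) and the symmetry of $B$, it suffices to bound
$$
\mathbb E\sup_{v\in B}\langle\eta,\,Tv\,|Tv|\rangle. \tag{2}
$$
By homogeneity, we may assume $\mathbb E\|\sum_i\eta_ix_ix_i^\top\|_{\rm op}=1$. Then
$$
\mathbb E\sup_{u,v\in B}|\langle\eta,Tu\,Tv\rangle|=1,\qquad \sup_{v\in B}\|(Tv)^2\|_2\le\sqrt2, \tag{3}
$$
where the second bound follows from (T2). Define
$$
N_q(v)=K_q\big((Tv)^2\big)^{1/2}.
$$
By the dual formula for $K_q$, this is a maximum of Euclidean seminorms, and hence a seminorm.

The plan is to approximate the maximizer in (2) by a martingale and to remove its signs one step at a time. A coordinate can change sign only if its size is comparable to the remaining approximation error. The cost of a step is therefore quadratic in that error, and these costs turn out to be summable.

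**Lemma 1.** *For each $q\ge1$, there is a set $V_q\subset B$ of at most $e^{2q}$ points such that every $v\in B$ lies within $N_q$-distance $C$ of $V_q$.*

*Proof.* By (T4) and (3), partition $B$ into at most $e^q$ cells on which $(Tv)^2$ has $K_q$-diameter at most $C$. In each cell, fix a point and call its image under $T$ the vector $u$. By (T4) and (3) again, split the cell into at most $e^q$ parts on which $u\,Tv$ has $K_q$-diameter at most $C$.

Let $s,t$ be the images of two points in one part. Coordinatewise,
$$
(s-t)^2\le|s-t|(|s|+|t|)\le2|u||s-t|+\tfrac12(s-t)^2+(|s|-|u|)^2+(|t|-|u|)^2 .
$$
Consequently,
$$
(s-t)^2\le4|u(s-t)|+2|s^2-u^2|+2|t^2-u^2|.
$$
Hence $K_q((s-t)^2)\le C$. Take one point from each part. ∎

**Lemma 2.** *Let $v$ be a $B$-valued random variable on a finite probability space. There are $\sigma$-fields $\mathcal F_0\subset\dots\subset\mathcal F_J$ such that $\mathcal F_0$ is trivial, $v$ is $\mathcal F_J$-measurable, $\mathcal F_k$ has at most $\exp(2^{k+3})$ atoms, and $v_k=\mathbb E[v\mid\mathcal F_k]$ satisfies*
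$$
\sum_{k=0}^{J-1}\mathbb E\,N_{2^k}(v_{k+1}-v_k)^2\le C .
$$

*Proof.* For $k\ge1$, let $h_k$ be the maximum of $\mathbb E\|\mathbb E[v\mid\mathcal P]\|_2^2$ over $\sigma$-fields $\mathcal P$ with at most $\exp(2^k)$ atoms, and let $\mathcal P_k$ attain it. The sequence $h_k$ is nondecreasing and lies in $[0,1]$. Put
$$
\mathcal G_k=\mathcal P_1\vee\dots\vee\mathcal P_k,\qquad \bar v_k=\mathbb E[v\mid\mathcal G_k].
$$
Then $\mathcal G_k$ has at most $\exp(2^{k+1})$ atoms, and $\mathbb E\|\bar v_k\|_2^2\ge h_k$.

Choose $J\ge1$ so that the space has at most $\exp(2^J)$ points, and let $\mathcal F_J$ contain all subsets. We define $\mathcal F_k$ backwards for $k=J-1,\dots,1$, keeping $\mathcal G_k\subset\mathcal F_k$.

Given $\mathcal F_{k+1}$, let $D_k=v_{k+1}-\bar v_k$. Let $R_k$ be the least positive multiple of $2^{-k}$ that is at least $\|D_k\|_2$. It takes at most $2^{k+1}$ values. By Lemma 1, there is a function $Q_k$ of $D_k$ with
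$$
Q_k\in R_kV_{2^k},\qquad N_{2^k}(D_k-Q_k)\le CR_k .
$$
Set $\mathcal F_k=\mathcal G_k\vee\sigma(Q_k)$. Since $D_k$ is $\mathcal F_{k+1}$-measurable, we have $\mathcal F_k\subset\mathcal F_{k+1}$. The number of atoms of $\mathcal F_k$ is at most
$$
\exp(2^{k+1})\cdot2^{k+1}\cdot\exp(2^{k+1})\le\exp(2^{k+3}).
$$

This count, applied to $\mathcal F_{k+1}$, and orthogonality give
$$
\mathbb E\|D_k\|_2^2=\mathbb E\|v_{k+1}\|_2^2-\mathbb E\|\bar v_k\|_2^2\le h_{k+4}-h_k .
$$
As $\bar v_k$ and $Q_k$ are $\mathcal F_k$-measurable,
$$
v_{k+1}-v_k=(D_k-Q_k)-\mathbb E[D_k-Q_k\mid\mathcal F_k].
$$
By Jensen's inequality,
$$
\mathbb E\,N_{2^k}(v_{k+1}-v_k)^2\le C\,\mathbb ER_k^2\le C(h_{k+4}-h_k+4^{-k}).
$$
The sum over $k\ge1$ is bounded by telescoping. With $\mathcal F_0$ trivial, the term $k=0$ is at most $4\sqrt2$ by (3). ∎

**Lemma 3.** *Let $\Omega$ be a finite set. For each $\omega\in\Omega$, let $\psi(\omega)\in\mathbb R$, let $w(\omega)\in\mathbb R^n$ satisfy $\|w(\omega)\|_2\le2$, and let $\sigma_0(\omega),\dots,\sigma_J(\omega)\in\{\pm1\}^n$. Suppose that $\sigma_0$ is constant and that the pair $(\sigma_{k-1},\sigma_k)$ takes at most $\exp(2^{k+3})$ values for each $k\ge1$. Put $W_k=\|w\,\mathbf 1\{\sigma_k\ne\sigma_{k-1}\}\|_2$, with a coordinatewise indicator. Then*
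$$
\mathbb E\max_{\omega}\Big[\langle\eta,\sigma_Jw\rangle-\psi-40\sum_{k=1}^J2^{k/2}W_k\Big]\le\mathbb E\max_\omega\big[\langle\eta,w\rangle-\psi\big]+C .
$$

*Proof.* Let $\bar W_k\le2$ be the least positive multiple of $2^{-k}$ that is at least $W_k$. Replacing $W_k$ by $\bar W_k$ changes the left side by at most a constant. Define
$$
\psi_k=\psi+40\sum_{j=1}^k2^{j/2}\bar W_j,\qquad \Phi_k=\mathbb E\max_\omega[\langle\eta,\sigma_kw\rangle-\psi_k].
$$
Since $\sigma_0$ is constant, $\Phi_0$ equals the expectation on the right side. We must show that $\Phi_J\le\Phi_0+C$.

Fix $k\ge1$, and partition $\Omega$ according to the value of $(\sigma_{k-1},\sigma_k,\bar W_k)$. There are at most $\exp(16\cdot2^k)$ cells. For a cell $A$, put
$$
Z_A(y)=\max_{\omega\in A}[\langle y,w\rangle-\psi_{k-1}],\qquad U_A=Z_A(\eta\,\sigma_k(A))-Z_A(\eta\,\sigma_{k-1}(A)).
$$
Then
$$
\Phi_k\le\Phi_{k-1}+\sum_A\mathbb E\big(U_A-40\cdot2^{k/2}\bar W_k(A)\big)_+ . \tag{4}
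$$

Let $I$ be the set of coordinates where $\sigma_k(A)\ne\sigma_{k-1}(A)$, and condition on $(\eta_i)_{i\notin I}$. Then $U_A=F(\eta_I)-F(-\eta_I)$ for a convex, $\bar W_k(A)$-Lipschitz function $F$. The two terms have the same distribution, so (T3) gives
$$
\mathbb P\big(U_A>u\bar W_k(A)\big)\le8e^{-u^2/64}.
$$
Each expectation in (4) is therefore at most $C\exp(-25\cdot2^k)$. Hence $\Phi_k-\Phi_{k-1}\le C\exp(-9\cdot2^k)$, which is summable. ∎

*Completion of the proof.* Give $\Omega=\{\pm1\}^n$ the uniform measure. Let $v(\omega)\in B$ maximize $\langle\omega,Tv|Tv|\rangle$, and put $t=Tv$. Apply Lemma 2, and set $\Delta_k=T(v_k-v_{k-1})$. Since $K_{2q}\le\sqrt2K_q$,
$$
\sum_{k=1}^J\mathbb E\,K_{2^k}(\Delta_k^2)\le C .
$$

Take an optimal splitting $\Delta_k^2=a'+a''$ for $K_{2^k}$, chosen as a function of $\Delta_k$. Let $\alpha_k'$ be the restriction of $\Delta_k$ to the coordinates where $|a'|\ge|a''|$, and let $\gamma_k'=\Delta_k-\alpha_k'$. Then $\alpha_k'^2\le2|a'|$ and $\gamma_k'^2\le2|a''|$, so
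$$
\|\alpha_k'\|_2^2+2^{k/2}\|\gamma_k'\|_4^2\le2K_{2^k}(\Delta_k^2).
$$
Subtract from $\alpha_k'$ and $\gamma_k'$ their conditional expectations given $\mathcal F_{k-1}$. This produces martingale differences $\alpha_k,\gamma_k$ with $\Delta_k=\alpha_k+\gamma_k$. Put $\alpha=\sum_k\alpha_k$. Orthogonality of the $\alpha_k$ and Jensen's inequality yield
$$
\mathbb E\|\alpha\|_2^2+\sum_k2^{k/2}\,\mathbb E\|\gamma_k\|_4^2\le C. \tag{5}
$$

Let $z_k=Tv_0+\sum_{j\le k}\gamma_j$ and $z=z_J$, so that $t=z+\alpha$. Define
$$
\sigma_k=\operatorname{sign}(z_k),\qquad w=t^2\,\mathbf 1\{|t|>2|\alpha|\},\qquad\psi=4\|\alpha\|_2^2,
$$
with $\operatorname{sign}(0)=1$. The pair $(\sigma_{k-1},\sigma_k)$ is $\mathcal F_k$-measurable, and $\|w\|_2\le\sqrt2$ by (3). Thus Lemma 3 applies.

Where $|t_i|>2|\alpha_i|$, the numbers $t_i$ and $z_i$ have the same sign, and $|t_i|\le2|z_i|$. It follows that
$$
\|t^2-w\|_1\le\psi,\qquad\big\|t|t|-\sigma_Jw\big\|_1\le\psi,\qquad w\le4z^2. \tag{6}
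$$
By (3) and the first bound in (6), the right side of Lemma 3 is at most $C$. On the left side, choose $\omega=\eta$ and use the second bound in (6). This shows that (2) is at most
$$
C+2\,\mathbb E\psi+40\sum_k2^{k/2}\,\mathbb EW_k .
$$

It remains to bound the last sum. If $\sigma_{k,i}\ne\sigma_{k-1,i}$, one of these signs differs from that of $z_i$. Hence
$$
|z_i|\le\max\{|z_i-z_{k-1,i}|,|z_i-z_{k,i}|\}\le\sum_{j\ge k}|\gamma_{j,i}| .
$$
By the third bound in (6), $W_k\le4(\sum_{j\ge k}\|\gamma_j\|_4)^2$. Young's convolution inequality now gives
$$
\sum_k2^{k/2}W_k\le4\sum_k\Big(\sum_{j\ge k}2^{-(j-k)/4}\,2^{j/4}\|\gamma_j\|_4\Big)^2\le C\sum_j2^{j/2}\|\gamma_j\|_4^2 .
$$
By (5), the quantity (2) is at most $C$. ∎

### A.5 Proof of Corollary 1

We may assume $\ell\le1/200$. Let $b=\mathbb E_\eta\|\sum_i\eta_iX_iX_i^\top\|_{\rm op}$ and $\kappa=41n\rho$.

*Step 1: a bound on $b$.* Put $S=\|\sum_i\eta_i(X_iX_i^\top-\Sigma)\|_{\rm op}$. Condition on $\eta$, and apply (T5) separately to the terms with positive and negative signs. This gives $\mathbb P(S>20n\rho)\le6\ell$.

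By (T2) and the Paley–Zygmund inequality, $\mathbb P_\eta(S\ge\mathbb E_\eta S/2)\ge1/8$. Hence $\mathbb P(\mathbb E_\eta S>40n\rho)\le48\ell$. Since $b\le\mathbb E_\eta S+\sqrt n$ and $\sqrt n\le n\rho$,
$$
\mathbb P(b>\kappa)\le48\ell\le1/4. \tag{7}
$$

*Step 2: a single function.* Fix $v\in B$, and let $U=(X^\top v)^2$ and $\bar U=U\mathbf 1\{U\le2\kappa\}$. On $\{b\le\kappa\}$, (T2) gives $\sum_iU_i^2\le2\kappa^2$, and so $U_i=\bar U_i$ for all $i$.

The variable $\sum_i\bar U_i^2$ has mean $m=n\mathbb E\bar U^2$ and variance at most $4\kappa^2m$. If $m>32\kappa^2$, it would exceed $m/2$ with probability more than $1/2$, contradicting (7). Thus $m\le32\kappa^2$, and $P_n\bar U$ has standard deviation at most $6\kappa/n$.

By Assumption 1, (7) and Chebyshev's inequality, with positive probability
$$
\mathbb EU-\rho\le P_nU=P_n\bar U\le\mathbb E\bar U+12\kappa/n .
$$
Therefore $\mathbb E(U-\bar U)\le C\rho$. For any function $F$ with $0\le F\le9U$, splitting on $\{U\le2\kappa\}$ gives
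$$
\mathbb E|P_nF-\mathbb EF|\le9\sqrt m/n+18\,\mathbb E(U-\bar U)\le C\rho. \tag{8}
$$

*Step 3: uniformity.* For $\beta\in2B$, put $v=(\beta-\beta^*)/3\in B$. Then
$$
F_\beta(x):=(f_\beta(x)-f_{\beta^*}(x))^2=9\phi_x(x^\top v)^2,\qquad \phi_x(t)=\tfrac13\{g(x^\top\beta^*+3t)-g(x^\top\beta^*)\}.
$$
Each $\phi_x$ is 1-Lipschitz and vanishes at zero. By (8), for $u\ge C$ every $F_\beta$ satisfies $\mathbb P(|P_nF_\beta-\mathbb EF_\beta|>u\rho/2)\le1/2$. Symmetrization with an independent sample then gives
$$
\mathbb P\Big(\sup_\beta|P_nF_\beta-\mathbb EF_\beta|>u\rho\Big)\le4\,\mathbb P\Big(\sup_\beta\Big|\sum_i\eta_iF_\beta(X_i)\Big|>\frac{nu\rho}4\Big).
$$
On $\{b\le\kappa\}$, Theorem 4 bounds the conditional expectation of the last supremum by $Cn\rho$. Markov's inequality and (7) prove the claim for $u\ge C$. For smaller $u$ it is trivial. ∎

### A.6 Proof of Theorem 3

We may assume that $\ell\le1/200$ and that $M$ exceeds a large universal constant. In Steps 1 and 2 we condition on the covariates. Write $\|v\|_{\hat\Sigma}^2=v^\top\hat\Sigma v$, and note that $d_n(\beta,\beta')\le\|\beta-\beta'\|_{\hat\Sigma}$. For $r>0$, define
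$$
A(r)=2+2\sum_{j:\hat\lambda_j>r^2}\big(1+\log(\hat\lambda_j/r^2)\big).
$$

*Step 1: prior mass and entropy.* Fix $\beta_0\in B$, and let $k=\max\{1,\#\{j:\hat\lambda_j>r^2\}\}$. Let $\theta$ be the projection of $\beta_0$ on the first $k$ empirical eigenvectors, so that $\|\beta_0-\theta\|_{\hat\Sigma}\le r$.

In their span, consider the ellipsoid with center $\theta$ and semi-axes $\delta_j=\min\{1,r\hat\lambda_j^{-1/2}\}$. It lies in $2B$, and its points are within $\|\cdot\|_{\hat\Sigma}$-distance $r$ of $\theta$. Comparing volumes,
$$
\Pi\big(\|\beta-\beta_0\|_{\hat\Sigma}\le2r\big)\ge4^{-k}\prod_{j\le k}\delta_j\ge e^{-A(r)}. \tag{9}
$$
Since (9) holds for every $\beta_0\in B$, a subset of $B$ with mutual distances greater than $4r$ has at most $e^{A(r)}$ points. Hence $2B$ is covered by at most $e^{A(r)}$ sets of $d_n$-diameter at most $16r$.

*Step 2: in-sample contraction.* Suppose that $A(r)\le nr^2$. Let $\Lambda_\beta$ be the likelihood ratio of $\beta$ to $\beta^*$. Jensen's inequality on the set in (9), with $\beta_0=\beta^*$, gives
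$$
\log\int\Lambda_\beta\,d\Pi\ge G-3nr^2,
$$
where $G$ is a centered Gaussian variable of variance at most $4nr^2$. So the integral is at least $e^{-4nr^2}$, except with probability at most $e^{-nr^2/8}$.

Partition $\{\beta\in2B:d_n(\beta,\beta^*)>22r\}$ into at most $e^{nr^2}$ cells of diameter at most $16r$, and choose $\beta_l$ in each cell. Let $u_l\in\mathbb R^n$ be the unit vector along $(f_{\beta_l}(X_i)-f_{\beta^*}(X_i))_i$. Consider the test that rejects if
$$
\sum_iu_{l,i}\,(Y_i-f_{\beta^*}(X_i))>2\sqrt n\,r\quad\text{for some }l.
$$
Its type I error is at most $e^{-nr^2}$. Under any $\beta$ in cell $l$, the $l$th statistic has mean at least $6\sqrt n\,r$, so the type II error is at most $e^{-8nr^2}$. Combining these bounds by Fubini's theorem,
$$
\mathbb E\big[\Pi(d_n(\beta,\beta^*)>22r\mid\mathcal D)\,\big|\,X_1,\dots,X_n\big]\le3e^{-nr^2/8}. \tag{10}
$$

*Step 3: concentration forces eigenvalue decay.* Let $y_i$ be the projection of $X_i$ on the first $j$ empirical eigenvectors. Apply (T2) to the Frobenius norm, and then the Cauchy–Schwarz inequality:
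$$
b\ge j^{-1/2}\,\mathbb E_\eta\Big\|\sum_i\eta_iy_iy_i^\top\Big\|_F\ge\Big(\frac1{2j}\sum_i\|y_i\|_2^4\Big)^{1/2}\ge\frac{\sum_i\|y_i\|_2^2}{\sqrt{2jn}}\ge\hat\lambda_j\sqrt{jn/2}.
$$
On $\{b\le41n\rho\}$, we therefore have $\hat\lambda_j\le58\rho\sqrt{n/j}$ for all $j$.

*Step 4: conclusion.* Take $r=M\varepsilon_n/44$. By Assumption 1, (7) and Markov's inequality, outside an event of probability at most $49\ell+M^{-2}$,
$$
\|\hat\Sigma-\Sigma\|_{\rm op}\le\rho,\qquad b\le41n\rho,\qquad\operatorname{tr}\hat\Sigma\le M^2\operatorname{tr}\Sigma .
$$
When these inequalities hold, we have three bounds on $A(r)$. The first two use $1+\log y\le y$.

- Put $j_0=58^2n\rho^2/r^4$. Step 3 gives $A(r)\le2+2\sum_{j\le j_0}\sqrt{j_0/j}\le2+Cn\rho^2/r^4$.
- The trace bound gives $A(r)\le2+2M^2\operatorname{tr}\Sigma/r^2$.
- If $\lambda_{k+1}+\rho\le r^2$, Weyl's inequality gives $A(r)\le2+2k(1+\log(2/r^2))\le Ck\log n$.

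These correspond to the three entries of the minimum defining $\varepsilon_n$. Use the bound for the smallest entry. Since $n\varepsilon_n^2\ge1$ and $M$ is large, it gives $A(r)\le nr^2$. Thus (10) applies, and its right side is at most $CM^{-2}$.

Finally, apply Corollary 1 with $u=M^2/2$. Outside an event of probability at most $C(\ell+M^{-2})$, every $\beta\in2B$ with $d_n(\beta,\beta^*)\le22r$ satisfies
$$
d(\beta,\beta^*)^2\le M^2\varepsilon_n^2/4+M^2\rho/2\le M^2\varepsilon_n^2 .
$$
This completes the proof. ∎

## Appendix B. Proof of Theorem 5

The covariates are indexed by the paths of a tree. The signs that a path takes at one level determine its support at the next level.

*Construction.* Let $L\ge8$ be an integer tending to infinity, and put $H_j=2L(48L^2)^j$ for $0\le j\le L$. For $j\ge1$, let $S_j$ be the set of vectors in $\{\pm1\}^{H_j}$ with sum zero. Index the covariates by $s=(s_1,\dots,s_L)\in S_1\times\dots\times S_L$.

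To each level $j\in\{1,\dots,L\}$ and each prefix $(s_1,\dots,s_{j-1})$, attach a block of $H_j$ points. All blocks are disjoint. Let $n$ be the total number of points. Then
$$
p/n\ge|S_L|/(LH_L)\to\infty,\qquad (\log p)/n\le2/|S_1|\to0 .
$$

Select each point with probability $1/(4n)$, and set $X=0$ with the remaining probability. If the selected point is the $h$th point of the block attached to the prefix $(s_1,\dots,s_{j-1})$ of $s$, put
$$
X_s=\sqrt{\frac{4n}{LH_j}}\;s_j(h).
$$
If it belongs to none of the $L$ blocks along $s$, put $X_s=0$. Then
$$
\mathbb EX_s=0,\qquad \mathbb EX_s^2=1,\qquad \mathbb E\max(X_s,0)^2=1/2 .
$$

*A typical event.* Let $E$ be the event that, for every $j$, each block of level $j$ receives between $(1-1/L)H_j/4$ and $(1+1/L)H_j/4$ of the $n$ observations. There are at most $e^{2H_{j-1}}$ blocks of level $j$. By Chernoff's bound, each violates the condition with probability at most
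$$
2\exp\{-H_j/(12L^2)\}=2e^{-4H_{j-1}}.
$$
Hence $\mathbb P(E)\to1$.

*Entrywise concentration.* Work on $E$, and consider $\hat\Sigma_{ss'}-\Sigma_{ss'}$. Each level before the first disagreement of $s$ and $s'$ contributes at most $L^{-2}$ in absolute value. The level of the first disagreement, if there is one, contributes at most $3/L$. At later levels the two paths use disjoint blocks and contribute nothing. Thus
$$
\max_{s,s'}|\hat\Sigma_{ss'}-\Sigma_{ss'}|\le4/L .
$$

*Identity link.* On $E$ we have $\hat\Sigma_{ss}\ge1/2$. Given the covariates, the likelihood ratio $\Lambda_s$ of $e_s$ to $0$ therefore satisfies
$$
\mathbb E\Lambda_s^{1/2}=e^{-n\hat\Sigma_{ss}/8}\le e^{-n/16}.
$$
The posterior mass of $\{\beta\ne0\}$ is at most $\min\{1,\sum_s\Lambda_s\}\le\sum_s\Lambda_s^{1/2}$. Its conditional expectation is at most $pe^{-n/16}$, which tends to zero.

*ReLU link.* On $E$, at most one third of the points in any block are observed. In each block of level $j$, at least two elements of $S_j$ therefore have all their positive signs at unobserved points. Making such a choice at each successive level produces at least $2^L$ paths $s$ with $X_{i,s}\le0$ for all $i$.

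Each of these paths has $d_n(e_s,0)=0$, and so has the same likelihood as $\beta=0$. The posterior mass of $\{0\}$ is thus at most $2^{-L}$. Every other point in the support of the prior has $d(e_s,0)^2=1/2$. ∎

## References

[BLLT20] P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS* 117, 2020.

[BM22] D. Bartl and S. Mendelson. Structure preservation via the Wasserstein distance. arXiv:2209.07058.

[GGV00] S. Ghosal, J. K. Ghosh and A. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.* 28, 2000.

[GTX+24] A. Gajjar, W. M. Tai, X. Xu, C. Hegde, Y. Li and C. Musco. Agnostic active learning of single index models with linear sample complexity. *COLT*, 2024.

[Hit93] P. Hitczenko. Domination inequality for martingale transforms of a Rademacher sequence. *Israel J. Math.* 84, 1993.

[KL17] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 2017.

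[Lat14] R. Latała. Sudakov-type minoration for log-concave vectors. *Studia Math.* 223, 2014. arXiv:1311.6428.

[LC20] K.-Y. Lee and T. Courtade. Linear models are most favorable among generalized linear models. arXiv:2006.05492.

[Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[LO94] R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Math.* 109, 1994.

[LS07] L. Lovász and B. Szegedy. Szemerédi's lemma for the analyst. *Geom. Funct. Anal.* 17, 2007.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Men10] S. Mendelson. Empirical processes with bounded $\psi_1$ diameter. arXiv:1005.0816.

[Mou22] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50, 2022.

[MS93] S. Montgomery-Smith. Comparison of sums of independent identically distributed random vectors. *Probab. Math. Statist.* 14, 1993.

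[SST10] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

[Tal93] M. Talagrand. Regularity of infinitely divisible processes. *Ann. Probab.* 21, 1993.

[Tal14] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[vH18] R. van Handel. Chaining, interpolation, and convexity II: The contraction principle. *Ann. Probab.* 46, 2018.

[Wak24] T. Wakayama. Bayesian inference for consistent predictions in overparameterized nonlinear regression. arXiv:2404.04498.

[WI23] T. Wakayama and M. Imaizumi. Bayesian analysis for over-parameterized linear model via effective spectra. arXiv:2305.15754.

[YB99] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.
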